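\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\operatorname{E}}
\newcommand{\N}{\operatorname{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pto}{\xrightarrow{p}}

\title{\bf A Short Proof of the Chi-Square Limit of the Sample-Splitting IVX Test in Multiple Predictive Regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof that the improved IVX statistics of \citet{LLF} have standard normal and chi-square null limits, for strongly and for weakly dependent predictors. The argument rests on summation by parts, the ergodic theorem and classical martingale limit theory, and it borrows no IVX lemma. Four moments suffice, no decay of fourth-order dependence is required, and the instrument exponent may be any number in $(0,1)$. The original statement needs one correction: with strongly dependent predictors, the printed variance adjustment lacks a scale factor. We show that the normalization we use is necessary as well as sufficient.
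\end{abstract}

\section{Introduction}

Many predictors of asset returns are close to having a unit root, and least squares tests are then unreliable. The IVX method \citep{PM,PL,KMS} restores standard limits by instrumenting each predictor with a filtered version of itself. \citet{LLF}, henceforth LLF, refine it to improve its size in small samples. They reweight the instrument on two subsamples so that it sums to zero, and then adjust the location and the variance of the statistic. Their main result, Theorem 7, states that the final statistics $Q_m^t$ and $Q_m$ are asymptotically standard normal and chi-square under the null.

The proof in LLF depends on three other technical developments. It takes a Lindeberg condition from the supplement to \citet{PL}, approximations of sample moments from the appendix of \citet{KMS}, and joint convergence from \citet{PM}. It also inverts a random limit matrix without showing that the matrix is nonsingular. For weakly dependent predictors it uses a limit of the splitting weights that does not hold (Remark \ref{rem:wd}). We know of no other proof of the theorem.

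\subsection{Main Results and Contributions}

Our proof has three steps.
\begin{enumerate}
\item For strongly dependent predictors, the discrete product rule gives both sample moment matrices of the instrument at once. Since the instrument moves slowly, an elementary ergodic lemma disposes of conditional heteroskedasticity. No autocovariance or cumulant is computed.
\item For weakly dependent predictors, we multiply the instrument by a matrix that leaves the estimator unchanged and makes the two weights average to the identity. The zero-sum property then removes the initial condition, and only stationary averages remain.
\item One exact identity shows that the location and variance adjustments do not affect the limit. No higher-order expansion is used.
\end{enumerate}

The proof covers the model of LLF's theorem: any number of predictors and restrictions, serially correlated and conditionally heteroskedastic innovations, restricted residuals, and initial values of order $o_p(\sqrt T)$. Every limit matrix that we invert is shown to be nonsingular.

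There is one qualification. For strongly dependent predictors, LLF use the property that their variance adjustment $\hat\varpi_l$ tends to zero. With the formula they print, this property fails in general, and so does the chi-square limit. We prove the theorem with the missing scale restored, and Proposition \ref{prop:nec} shows that no other scale works. For weakly dependent predictors the theorem is proved as printed.

\subsection{Brief Literature Review}

The closest earlier argument is that of \citet{PM}. From it we take the idea of applying one martingale limit theorem to the score and the predictor innovations together. Summing a squared autoregressive recursion is a standard device, which LLF also use, and the martingale decomposition of a linear process follows \citet{PS}. That conditional heteroskedasticity washes out near a unit root is known from \citet{AG}, \citet{KMS} and \citet{Mag}. Our Lemma \ref{lem:erg} reaches this conclusion by a familiar blocking argument. Restricting a Gaussian functional to lines is a classical way to rule out atoms; see \citet{Shi} for absolute continuity of Wiener polynomials.

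In related work, \citet{DGRT} develop subsample IVX tests under weak conditions on the innovations, and \citet{AMT} study how initial values affect the power of IVX. The adjustments of LLF build on the expansion of \citet{HD}, and \citet{LLFq} carry the splitting device over to quantile regression.

Section \ref{sec:model} sets out the model and the test, Section \ref{sec:main} states the results, and Section \ref{sec:con} closes with a summary. All proofs are in the Appendix.

We write SD and WD for strong and weak dependence, $\Rightarrow$ for weak convergence and $\pto$ for convergence in probability as $T\to\infty$. The Euclidean or operator norm is $\|\cdot\|$, the $L^q$ norm is $\|\cdot\|_q$, and $C$ denotes constants free of $t$ and $T$. Matrix square roots are symmetric.

\section{The Model and the Improved IVX Test}\label{sec:model}

For $t=1,\dots,T$ and $x_t\in\mathbb R^K$, let
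\begin{equation}
y_t=\mu+x_{t-1}^\top\beta+u_t,\qquad x_t=\Phi x_{t-1}+v_t,\qquad
\Phi=\operatorname{diag}(\rho_1,\dots,\rho_K).
\end{equation}
The predictors are SD if $\Phi=I_K+c/T$ for a fixed diagonal matrix $c\le0$. They are WD if $\Phi$ is fixed and $\|\Phi\|<1$. In the latter case $x_t^\circ=\sum_{j\ge0}\Phi^jv_{t-j}$ denotes the stationary solution.\footnote{LLF remark in a footnote that mixtures of the two types give almost the same results. They state no theorem for mixtures, and we do not treat them.} The null hypothesis is $H_0:R\beta=r_J$, where $R$ is $J\times K$ of rank $J$.

\begin{assumption}\label{ass1}
The sequence $\epsilon_t=(u_t,\varepsilon_t^\top)^\top$, $t\in\mathbb Z$, is a strictly stationary ergodic martingale difference sequence for a filtration $(\mathcal F_t)$. It has finite fourth moments, and $\E(\epsilon_t\epsilon_t^\top\mid\mathcal F_{t-1})$ is a.s.\ positive definite. Moreover $v_t=\sum_{j\ge0}F_j\varepsilon_{t-j}$, where $F_0=I_K$, $\sum_jj\|F_j\|<\infty$ and $F=\sum_jF_j$ is nonsingular. The initial value $x_0$ is $\mathcal F_0$-measurable and $o_p(\sqrt T)$.
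\end{assumption}

LLF assume in addition more than four moments and a covariance decay condition on $\epsilon_t\epsilon_t^\top$. Put $\Sigma_{uu}=\E u_t^2$, and let $\Omega_{vv}=F\E(\varepsilon_t\varepsilon_t^\top)F^\top$ be the long-run covariance matrix of $v_t$.

\subsection{The Sample-Splitting Estimator}

The IVX instrument, started at zero as usual, is
\begin{equation}\label{eq:z}
z_t=\rho_zz_{t-1}+\Delta x_t,\qquad z_0=0,\qquad \rho_z=1-1/h,\qquad h=T^\delta/(-c_z),
\end{equation}
where $c_z<0$ and $0<\delta<1$. (LLF take $\delta>1/2$.) Fix $\lambda\in(0,1)$ and put $T_0=\lfloor\lambda T\rfloor$. The subsamples $\mathcal I_a=\{1,\dots,T_0\}$ and $\mathcal I_b=\{T_0+1,\dots,T\}$ have sizes $T_a,T_b$ and limiting shares $\lambda_a=\lambda$, $\lambda_b=1-\lambda$. The index $k$ always ranges over $\{a,b\}$. Define
\begin{equation}\label{eq:S}
p_k=\sum_{t\in\mathcal I_k}z_{t-1},\quad p=p_a+p_b,\quad
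S_k=\frac{T_k}{T}\frac{p\,p_k^\top}{\|p_k\|^2},\quad
\tilde z_{t-1}=(I_K-S_k)z_{t-1}\ \ (t\in\mathcal I_k).
\end{equation}
Since $S_kp_k=(T_k/T)p$, the new instrument sums to zero:
\begin{equation}\label{eq:zero}
(I_K-S_a)p_a+(I_K-S_b)p_b=0.
\end{equation}
Let $\hat u_t$ be the least squares residuals under the constraint $R\beta=r_J$, and let $\gamma_T=T/(T-2K-1)$. With sums over $t=1,\dots,T$, set
\[
\hat\beta_l=\Big(\sum\tilde z_{t-1}x_{t-1}^\top\Big)^{-1}\sum\tilde z_{t-1}y_t,\qquad
H_l=\Big(\sum\tilde z_{t-1}x_{t-1}^\top\Big)^{-1}
\Big(\gamma_T\sum\tilde z_{t-1}\tilde z_{t-1}^\top\hat u_t^2\Big)^{1/2}.
\]
Write $n_T=(RH_lH_l^\top R^\top)^{-1/2}(R\hat\beta_l-r_J)$. The unadjusted statistics are $Q_l=\|n_T\|^2$ and, for $J=1$, $Q_l^t=n_T$.

\subsection{The Location and Variance Adjustments}

The adjustments use estimates $\hat\rho_i$ of the roots, an estimated vector $\hat\rho_{uv^*}$ of innovation correlations, and symmetric scale estimates $\hat\Psi_a,\hat\Psi_b$. Let $W_z$ be diagonal with entries $\exp[-T(1-\hat\rho_i)^2/K]$, and define
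\begin{align*}
\hat\Sigma_{zz}&=\frac1{1-\rho_z^2}\sum_kT_k(I_K-S_k)\hat\Psi_k(I_K-S_k)^\top,\\
\hat\varpi_l&=\frac12\Big[I_K-\hat\Sigma_{zz}^{-1/2}
\Big(\sum\tilde z_{t-1}\tilde z_{t-1}^\top\hat u_t^2\Big)\hat\Sigma_{zz}^{-1/2}\Big],
\qquad D=W_z\hat\varpi_l,\\
\eta_T&=T^{-(1-\delta)/2}\,\frac{K+1}{2\sqrt{-2c_z\gamma_T}}\,(I_K+DD^\top)^{1/2}W_z\hat\rho_{uv^*}.
\end{align*}
In this notation, Algorithm 1 of LLF computes $\hat\beta_m=\hat\beta_l+H_l\eta_T$ and
\begin{equation}\label{eq:Qm}
Q_m=(R\hat\beta_m-r_J)^\top\big[RH_l(I_K+DD^\top)H_l^\top R^\top\big]^{-1}(R\hat\beta_m-r_J).
\end{equation}
For $J=1$, $Q_m^t$ is the square root of $Q_m$ with the sign of $R\hat\beta_m-r_J$.

\begin{assumption}\label{ass2}
$\hat\rho_i-\rho_i\pto0$ for each $i$, $\hat\rho_{uv^*}=O_p(1)$, and $\hat\Psi_a,\hat\Psi_b\pto\Psi$ for a nonrandom positive definite matrix $\Psi$.
\end{assumption}

\begin{remark}\label{rem:psi}
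This assumption adds nothing to the setting of LLF. They take $\hat\rho_i$ and $\hat\rho_{uv^*}$ to be consistent, and their printed formula has $\hat\Psi_k=T_k^{-1}\sum_{t\in\mathcal I_k}\Delta x_{t-1}\Delta x_{t-1}^\top$ (we set $\Delta x_0=0$). By the ergodic theorem this converges to $\E v_tv_t^\top$ under SD and to $\E\Delta x_t^\circ\Delta x_t^{\circ\top}$ under WD. Both limits dominate $\E\varepsilon_t\varepsilon_t^\top$.
\end{remark}

\section{Limit Theory for the Improved IVX Test}\label{sec:main}

\subsection{A Common Limit for SD and WD Predictors}

Multiplying every $\tilde z_{t-1}$ by the same nonsingular matrix changes neither $\hat\beta_l$, nor $H_lH_l^\top$, nor the eigenvalues of $\hat\varpi_l$. We use this freedom to normalize the instrument. Let $\bar S=\sum_k(T_k/T)S_k$, and put
\[
\begin{array}{llll}
\text{SD:}&\kappa=\sqrt h,\quad&L=I_K,&\Xi=\Sigma_{uu}\Omega_{vv}/2;\\[2pt]
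\text{WD:}&\kappa=1,&L=(I_K-\bar S)^{-1},\quad&\Xi=\E(x_{t-1}^\circ x_{t-1}^{\circ\top}u_t^2).
\end{array}
\]
Define $G_{k,T}=L(I_K-S_k)$, $\psi_t=L\tilde z_{t-1}/\kappa$ and
\[
A_T=\frac1{\kappa T}\sum\psi_tx_{t-1}^\top,\qquad
V_T=\frac1T\sum\psi_t\psi_t^\top u_t^2,\qquad
N_T=\frac1{\sqrt T}\sum\psi_tu_t.
\]
By (\ref{eq:zero}) the intercept drops out, so $\kappa\sqrt T(\hat\beta_l-\beta)=A_T^{-1}N_T$.

\begin{prop}\label{prop:main}
Let Assumption \ref{ass1} hold, with SD or WD predictors. Then $\Xi$ is positive definite, $\psi_t$ is well defined with probability tending to one, and $\max_t\|\psi_t\|=o_p(\sqrt T)$. Every subsequence has a further subsequence along which
\[
(G_{a,T},G_{b,T},A_T,V_T,N_T)\Rightarrow(G_a,G_b,A,V,\,G_aN_a+G_bN_b),\qquad
V=\sum_k\lambda_kG_k\Xi G_k^\top.
\]
Here $N_a$, $N_b$ and $(G_a,G_b,A)$ are independent, $N_k\sim\N(0,\lambda_k\Xi)$, and $A$ and $V$ are a.s.\ nonsingular.
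\end{prop}

Thus the estimator is asymptotically mixed normal with conditional covariance $A^{-1}VA^{-\top}$. The proof shows that the whole sequence converges under SD, and also under WD if $x_0$ does not depend on $T$.

\begin{remark}\label{rem:wd}
Under WD, LLF derive the limit of $S_k$ by replacing $T^{-1/2}\sum z_{t-1}$ with $T^{-1/2}\sum x_{t-1}$. This step is not valid, because $z_t$ is overdifferenced. By (\ref{eq:zeta}) below, the first sum tends to zero when $x_0=0$, while the second does not. For a fixed $x_0\ne0$ the weight $S_b$ even diverges, at rate $\sqrt h$. The matrix $L$ absorbs this divergence.
\end{remark}

\subsection{Null Distributions of the Test Statistics}

The next result contains Theorems 3 and 7 of LLF, the latter with the correction announced in the Introduction.

\begin{thm}\label{thm:main}
Let Assumption \ref{ass1} and $H_0$ hold, with SD or WD predictors.
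\begin{enumerate}
\item[(i)] $Q_l\Rightarrow\chi_J^2$, and $Q_l^t\Rightarrow\N(0,1)$ when $J=1$.
\item[(ii)] Let Assumption \ref{ass2} hold as well, with $\Psi=\Sigma_{uu}\Omega_{vv}$ in the SD case. Then $Q_m\Rightarrow\chi_J^2$, and $Q_m^t\Rightarrow\N(0,1)$ when $J=1$.
\end{enumerate}
\end{thm}

The condition on $\Psi$ says that, under SD, $\hat\Sigma_{zz}$ estimates the variance of the score, which is the role it has in LLF. Any consistent product $\hat\Psi_k=\hat\Sigma_{uu}\hat\Omega_{vv}$ satisfies it. If $v_t=\varepsilon_t$, it is enough to multiply the printed formula by $\hat\Sigma_{uu}$. The condition cannot be dropped.

\begin{prop}\label{prop:nec}
Let Assumptions \ref{ass1} and \ref{ass2} and $H_0$ hold, with SD predictors, $R=I_K$ and, as in LLF, $W_z\pto I_K$. If $Q_m\Rightarrow\chi_K^2$, then $\Psi=\Sigma_{uu}\Omega_{vv}$. For $K=1$ and any $\Psi$,
\[
Q_m\Rightarrow\frac{\chi_1^2}{1+(1-\Sigma_{uu}\Omega_{vv}/\Psi)^2/4}.
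\]
\end{prop}

For example, take one random walk predictor, i.i.d.\ Gaussian innovations with $\Sigma_{uu}=3$, and the least squares $\hat\rho_1$. The printed statistic then converges to $\chi_1^2/2$. The error is on the conservative side: identity (\ref{eq:id}) below gives $Q_m\le Q_l+o_p(1)$ for every $\Psi$.

\section{Conclusion}\label{sec:con}

The null distribution of the sample-splitting IVX test comes from one fact: the two subsample scores are asymptotically Gaussian and independent of the matrices that combine them. This fact can be read off the recursion for the instrument, without the specialized limit theory developed for IVX. Once the variance adjustment is correctly scaled, the test has its standard limits under somewhat weaker assumptions than those originally imposed.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\section{Proofs}

Besides the mean ergodic theorem and Burkholder's inequality, we use three classical results.
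\begin{description}
\item[(C1)] Let $\xi_{T,t}$, $t\le T$, be a vector martingale difference array with $\E\max_t\|\xi_{T,t}\|^2\to0$, and let $\Sigma$ be nonrandom. If $\sum_t\xi_{T,t}\xi_{T,t}^\top\pto\Sigma$, then $\sum_t\xi_{T,t}\Rightarrow\N(0,\Sigma)$ \citep[Theorem 2.3]{McL}. If $\sum_{t\le rT}\xi_{T,t}\xi_{T,t}^\top\pto r\Sigma$ for all $r\in[0,1]$, the partial sum process converges weakly to Brownian motion with covariance $\Sigma$ \citep[Theorem 7.1.4]{EK}.
\item[(C2)] Let $(Y_T,B_T)\Rightarrow(Y,B)$ in the Skorokhod space on $[0,1]$, where $Y_T$ is adapted and $B_T$ is a martingale with $\sup_T\E\|B_T(1)\|^2<\infty$. Then $\int_0^\cdot dB_T(s)\,Y_T(s-)^\top\Rightarrow\int_0^\cdot dB(s)\,Y(s-)^\top$, jointly with $(Y_T,B_T)$ \citep[Theorem 2.2]{KP}.
\item[(C3)] (Cameron--Martin.) Let $B$ be a Brownian motion on $[0,1]$ with nonsingular covariance, and let $f\in L^2[0,1]$ be nonrandom. Then the laws of $B$ and $B+\int_0^\cdot f$ have the same null sets \citep[Section VIII.2]{RY}.
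\end{description}

We take $T$ large enough that $0<\rho_z<1$ and $\|\Phi\|\le1$. Setting $x_0$ to zero on an $\mathcal F_0$-event of vanishing probability, we may assume that $\|x_0\|$ has a nonrandom bound of order $o(\sqrt T)$. Following \citet{PS}, write
\begin{equation}\label{eq:BN}
v_t=e_t-\Delta\tilde v_t,\qquad e_t=F\varepsilon_t,\qquad
\tilde v_t=\sum_{j\ge0}\Big(\sum_{i>j}F_i\Big)\varepsilon_{t-j}.
\end{equation}
Here $\E e_te_t^\top=\Omega_{vv}$, and $\tilde v_t$ is stationary with four moments. Burkholder's and Minkowski's inequalities, applied lag by lag, give for nonrandom matrices $M_t$
\begin{equation}\label{eq:burk}
\Big\|\sum_tM_tv_t\Big\|_4\le C\Big(\sum_t\|M_t\|^2\Big)^{1/2}.
\end{equation}
The same holds with $x_t^\circ$ in place of $v_t$. Next, let $a_t$ be identically distributed and integrable, and let $f_t\ge0$ be nonrandom with $\max_tf_t\to0$ and $\sum_tf_t=O(1)$. Then
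\begin{equation}\label{eq:max}
\E\max_tf_t|a_t|\to0,
\end{equation}
since for each $m$ the maximum is at most $m\max_tf_t+\sum_tf_t|a_t|1\{|a_t|>m\}$. Finally, (\ref{eq:z}) can be written as
\begin{equation}\label{eq:key}
z_{t-1}/h=\Delta x_t-\Delta z_t,\qquad\text{so that}\qquad
P_n:=\sum_{t=1}^nz_{t-1}=h(x_n-x_0-z_n).
\end{equation}

\begin{lemma}\label{lem:erg}
Let $(q,q')$ be $(2,2)$ or $(1,\infty)$, and let $a_t\in L^q$ be stationary and ergodic. Let $f_t=f_{T,t}$ be random weights that vanish outside $\{1,\dots,T\}$ and satisfy $\sum_t\|f_t\|_{q'}=O(1)$ and $\sum_{t\in\mathbb Z}\|\Delta f_t\|_{q'}\to0$. Then $\sum_tf_t(a_t-\E a_0)\to0$ in $L^1$.
\end{lemma}

\begin{proof}
Assume $\E a_0=0$ and put $\bar a_t=m^{-1}\sum_{j=0}^{m-1}a_{t+j}$. Then
\[
\sum_tf_ta_t=\sum_tf_t\bar a_t+\frac1m\sum_{j=0}^{m-1}\sum_t(f_t-f_{t-j})a_t.
\]
By H\"older's inequality, the $L^1$ norm is at most $\|\bar a_0\|_q\sum_t\|f_t\|_{q'}+m\|a_0\|_q\sum_t\|\Delta f_t\|_{q'}$. Let $T\to\infty$ and then $m\to\infty$. The ergodic theorem gives $\|\bar a_0\|_q\to0$.
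\end{proof}

We apply the lemma to matrices entry by entry.

\begin{proof}[Proof of Proposition \ref{prop:main} for SD predictors]
We have $x_t=\Phi^tx_0+\sum_{j=1}^t\Phi^{t-j}v_j$ and $z_t=\sum_{j=1}^t\rho_z^{t-j}(v_j+cx_{j-1}/T)$. By (\ref{eq:burk}), (\ref{eq:key}) and $h=o(T)$, uniformly in $t\le T$,
\begin{equation}\label{eq:mom}
\|x_t\|_4\le C\sqrt T,\qquad\|z_t\|_4\le C\sqrt h,\qquad\|\Delta z_t\|_4\le C.
\end{equation}
In Steps 1 and 2, sums run over $1\le t\le n=\lfloor rT\rfloor$, where $r\in[0,1]$.

\medskip\noindent\emph{Step 1: sample moments.}
Put $X_t=x_t+\tilde v_t$ and $Z_t=z_t+\tilde v_t$. By (\ref{eq:BN}) and (\ref{eq:key}),
\[
\Delta X_t=e_t+cx_{t-1}/T,\qquad\Delta Z_t=\Delta X_t-z_{t-1}/h.
\]
The product rule therefore gives
\begin{align*}
Z_nX_n^\top-Z_0X_0^\top&=\sum\big[\Delta Z_t\Delta X_t^\top+Z_{t-1}\Delta X_t^\top+\Delta X_tX_{t-1}^\top-z_{t-1}X_{t-1}^\top/h\big],\\
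Z_nZ_n^\top-Z_0Z_0^\top&=\sum\big[\Delta Z_t\Delta Z_t^\top+Z_{t-1}\Delta X_t^\top+\Delta X_tZ_{t-1}^\top-(z_{t-1}Z_{t-1}^\top+Z_{t-1}z_{t-1}^\top)/h\big].
\end{align*}
Divide by $T$ and use (\ref{eq:mom}). The left sides are $O_p(\sqrt{h/T})$. So is $T^{-1}\sum Z_{t-1}\Delta X_t^\top$: the terms $Z_{t-1}e_t^\top$ are martingale differences of $L^2$ norm $O(\sqrt h)$, and each $Z_{t-1}x_{t-1}^\top/T$ has $L^1$ norm $O(\sqrt{h/T})$. Both $\Delta X_t$ and $\Delta Z_t$ are within $O(h^{-1/2})$ of $e_t$ in $L^2$, so the first term in each line averages to $r\Omega_{vv}$. Finally, $(Th)^{-1}\sum z_{t-1}\tilde v_{t-1}^\top=O_p(h^{-1/2})$. Hence
\begin{equation}\label{eq:two}
\frac1{Th}\sum z_{t-1}x_{t-1}^\top=r\Omega_{vv}+\frac1T\sum\Delta X_tX_{t-1}^\top+o_p(1),\qquad
\frac1{Th}\sum z_{t-1}z_{t-1}^\top\pto\frac r2\Omega_{vv}.
\end{equation}

\medskip\noindent\emph{Step 2: the joint limit.}
Consider the martingales
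\[
U_T(r)=(Th)^{-1/2}\sum z_{t-1}u_t,\qquad B_T(r)=T^{-1/2}\sum e_t.
\]
By (\ref{eq:mom}), the weights $z_{t-1}z_{t-1}^\top/(Th)$ and $z_{t-1}/(T\sqrt h)$ have $L^2$ norm $O(T^{-1})$, and their increments have $L^2$ norm $O(T^{-1}h^{-1/2})$. Cut off at $t=n$, they satisfy the conditions of Lemma \ref{lem:erg}. With (\ref{eq:two}) and $P_n=O_p(h\sqrt T)$ we obtain
\[
\frac1{Th}\sum z_{t-1}z_{t-1}^\top u_t^2\pto r\Xi,\qquad
\frac1{T\sqrt h}\sum z_{t-1}u_te_t^\top=\frac{P_n}{T\sqrt h}\E(u_0e_0^\top)+o_p(1)\pto0.
\]
Also $T^{-1}\sum e_te_t^\top\pto r\Omega_{vv}$. By (\ref{eq:mom}), $\E\max_t\|z_t\|^4\le CTh^2$, and by (\ref{eq:max}), $\E\max_t\|\epsilon_t\|^4=o(T)$. The Cauchy--Schwarz inequality then gives the condition on the maximum in (C1). So $(U_T,B_T)\Rightarrow(U,B)$, where $U$ and $B$ are \emph{independent} Brownian motions with covariances $\Xi$ and $\Omega_{vv}$.

By (\ref{eq:max}), $\max_t\|\tilde v_t\|=o_p(\sqrt T)$. Thus $Y_T(r)=X_n/\sqrt T$ satisfies $Y_T(r)=B_T(r)+c\int_0^{n/T}Y_T(s)\,ds+o_p(1)$ uniformly in $r$. By Gronwall's inequality and continuous mapping, $Y_T$ converges jointly with $(U_T,B_T)$ to the solution of $dY=cY\,dr+dB$, $Y(0)=0$. Applying (C2) with integrand $(Y_T,U_T)$, we also have, jointly,
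\[
\frac1T\sum\Delta X_tX_{t-1}^\top\Rightarrow\int_0^rdB\,Y^\top+c\int_0^rYY^\top ds=\int_0^rdY\,Y^\top.
\]
Let $\int_a$ and $\int_b$ denote integrals over $[0,\lambda]$ and $[\lambda,1]$, and put $Y_k=\int_kdY$. The pair $(Y_a,Y_b)$ is nondegenerate Gaussian, and $p_k/(h\sqrt T)\Rightarrow Y_k$ by (\ref{eq:key}). Now (\ref{eq:S}) and (\ref{eq:two}) give the asserted convergence, with
\begin{equation}\label{eq:lim}
G_k=I_K-\lambda_k\frac{Y(1)Y_k^\top}{\|Y_k\|^2},\qquad
A=\sum_kG_k\Big(\lambda_k\Omega_{vv}+\int_kdY\,Y^\top\Big),\qquad N_k=\int_kdU.
\end{equation}
The matrices $G_a,G_b,A$ depend on $B$ alone, which gives the independence. Moreover $\max_t\|\psi_t\|=O_p(T^{1/4})$.

\medskip\noindent\emph{Step 3: nonsingularity.}
Regard $A=A(Y)$ as a functional of the path. Let $\iota_1,\dots,\iota_K$ be the standard basis and $\iota_0=0$. Let $g$ be a piecewise linear path that joins $\iota_0,\iota_1,\dots,\iota_K$ in order during $[0,\lambda]$, and runs straight from $\iota_K$ to $-\iota_K$ during $[\lambda,1]$. Expanding the integrals in (\ref{eq:lim}) shows that $A(Y+sg)$ is a rational function of $s\in\mathbb R$ with random coefficients.

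As $s\to\infty$, each $G_k$ tends to its value at the path $g$, which for $k=a$ is $I_K+\lambda\iota_K\iota_K^\top$. A segment from $w$ to $w'$ contributes $\frac12(w'-w)(w'+w)^\top$ to $\int dg\,g^\top$, so the last segment contributes zero. Therefore, almost surely,
\[
s^{-2}A(Y+sg)\to(I_K+\lambda\iota_K\iota_K^\top)\cdot\frac12\sum_{i=1}^K(\iota_i-\iota_{i-1})(\iota_i+\iota_{i-1})^\top.
\]
The sum is a product of two triangular matrices with unit diagonal, so the limit is nonsingular. Hence $\det A(Y+sg)$ a.s.\ has only finitely many zeros in $s$. By Fubini's theorem there is a fixed $s$ for which it is a.s.\ nonzero. The process $Y+sg$ solves the equation for $Y$ with $B$ shifted by $s(g-c\int_0^\cdot g)$. So (C3) gives $\det A(Y)\ne0$ a.s.

Finally, $w^\top Vw=0$ forces $w^\top G_a=w^\top G_b=0$, hence $w^\top A=0$ and $w=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main} for WD predictors]
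The matrix $\Gamma=\E x_t^\circ x_t^{\circ\top}$ dominates $\E\varepsilon_t\varepsilon_t^\top$ and is positive definite. So is $\Xi$, because $\E(u_t^2\mid\mathcal F_{t-1})>0$.

\medskip\noindent\emph{Step 1: the joint limit.}
Let $w_t=\sum_{j=1}^t\rho_z^{t-j}x_{j-1}$, and define $w_t^\circ$ likewise from $x^\circ$. Induction on $t$ and (\ref{eq:key}) give
\begin{equation}\label{eq:wd}
z_t=x_t-w_t/h-\rho_z^tx_0,\qquad P_t=w_t-h(1-\rho_z^t)x_0.
\end{equation}
Since $x_t-x_t^\circ=\Phi^t(x_0-x_0^\circ)$, we have $\|w_t-w_t^\circ\|\le C\rho_z^t\|x_0-x_0^\circ\|$. Next, $(I_K-\Phi)x_{t-1}^\circ=e_t-\Delta(x_t^\circ+\tilde v_t)$, and by summation by parts the differenced term contributes $O_p(1)$ to $w_n^\circ$. Also $\rho_z^{T_0}$ vanishes faster than any power of $T$. With $n_a=T_0$ and $n_b=T$, it follows that
\begin{equation}\label{eq:zeta}
\zeta_{k,T}:=\frac{P_{n_k}+hx_0}{\sqrt h}
=(I_K-\Phi)^{-1}\frac1{\sqrt h}\sum_{t=1}^{n_k}\rho_z^{n_k-t}e_t+o_p(1).
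\end{equation}

Put $N_{k,T}=T^{-1/2}\sum_{t\in\mathcal I_k}x_{t-1}^\circ u_t$. These two sums and the two sums in (\ref{eq:zeta}) are formed from square-integrable stationary ergodic martingale differences, with the nonrandom weights
\[
T^{-1/2}1\{t\in\mathcal I_k\}\qquad\text{and}\qquad h^{-1/2}\rho_z^{n_k-t}1\{1\le t\le n_k\}.
\]
The Gram matrix of the four weight sequences tends to $\operatorname{diag}(\lambda_a,\lambda_b,\frac12,\frac12)$, its off-diagonal entries being at most $\sqrt{h/T}$ or $\rho_z^{T-T_0}$. The product of any two of the sequences is uniformly small, monotone on an interval and zero elsewhere, so its total variation vanishes. Lemma \ref{lem:erg} with $q=1$, (\ref{eq:max}) and (C1) now give
\begin{equation}\label{eq:four}
(N_{a,T},N_{b,T},\zeta_{a,T},\zeta_{b,T})\Rightarrow(N_a,N_b,\zeta_a,\zeta_b).
\end{equation}
The four limits are independent nondegenerate Gaussian vectors, and $N_k\sim\N(0,\lambda_k\Xi)$.

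To record the initial value, let $\tau_T=(1+\sqrt h\|x_0\|)^{-1}$ and $\nu_T=-\tau_T\sqrt h\,x_0$. Then $\tau_T+\|\nu_T\|=1$, so any subsequence has a further one along which $(\tau_T,\nu_T)\Rightarrow(\tau,\nu)$, where $\tau\geq0$ and $\tau+\|\nu\|=1$. The hypotheses of (C1), and hence (\ref{eq:four}), survive conditioning on $\mathcal F_0$-events whose probabilities stay away from zero. Condition on the event that $(\tau_T,\nu_T)$ lies in a continuity set of positive limiting probability. This shows that the two convergences hold jointly, with $(\tau,\nu)$ independent of the limit in (\ref{eq:four}).

\medskip\noindent\emph{Step 2: the weights.}
The columns of $S_a$, $S_b$ and $\bar S$ are multiples of $p$. Hence $\det(I_K-\bar S)=1-\tr\bar S$ and $\bar Sp=(\tr\bar S)p$, and so
\begin{equation}\label{eq:G}
G_{k,T}=I_K+L(\bar S-S_k)=I_K+\frac{\tau_T\bar S-\tau_TS_k}{\tau_T-\tr(\tau_T\bar S)}.
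\end{equation}
By the definition of $\zeta_{k,T}$,
\[
h^{-1/2}(\tau_Tp,\ \tau_Tp_a,\ p_b)\Rightarrow(\pi,\pi_a,\pi_b):=(\nu+\tau\zeta_b,\ \nu+\tau\zeta_a,\ \zeta_b-\zeta_a),
\]
and the three limits are a.s.\ nonzero. Thus $\tau_TS_a\Rightarrow\tau\lambda_a\pi\pi_a^\top/\|\pi_a\|^2$ and $\tau_TS_b\Rightarrow\lambda_b\pi\pi_b^\top/\|\pi_b\|^2$. The denominator in (\ref{eq:G}) converges to
\[
\theta=\tau-\tau\lambda_a^2\frac{\pi_a^\top\pi}{\|\pi_a\|^2}-\lambda_b^2\frac{\pi_b^\top\pi}{\|\pi_b\|^2}.
\]
Given $(\tau,\nu)$, this is a rational function of $(\zeta_a,\zeta_b)$. It is not identically zero: fix $\zeta_b$ with $\pi\ne0$ and take $\zeta_a=\zeta_b-s\pi$; then $\theta\to-\infty$ as $s\downarrow0$. Since $(\zeta_a,\zeta_b)$ has a density, $\theta\ne0$ a.s.

So $L$ exists with probability tending to one, and $G_{k,T}\Rightarrow G_k$ jointly with (\ref{eq:four}). The limits are functions of $(\tau,\nu,\zeta_a,\zeta_b)$ and are therefore independent of $(N_a,N_b)$. The definition of $L$ gives $\lambda_aG_a+\lambda_bG_b=I_K$, which makes $V$ nonsingular.

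\medskip\noindent\emph{Step 3: sample moments.}
By (\ref{eq:wd}), for $t\in\mathcal I_k$,
\begin{equation}\label{eq:psi}
\psi_t=G_{k,T}x_{t-1}^\circ+G_{k,T}(x_{t-1}-x_{t-1}^\circ-w_{t-1}/h)-\rho_z^{t-1}G_{k,T}x_0.
\end{equation}
We claim that, on each subsample, each of the last two terms is an $O_p(1)$ factor free of $t$ times an $\mathcal F_{t-1}$-measurable $\omega_t$ with $T^{-1}\sum_t\|\omega_t\|_4^2\to0$. For the middle term, (\ref{eq:burk}) gives
\[
\|x_t-x_t^\circ-w_t/h\|_4\le Ch^{-1/2}+(\|\Phi\|^t+\rho_z^t/h)\,o(\sqrt T),
\]
and the factors in parentheses have a bounded sum of squares. For the last term on $\mathcal I_b$, take $\omega_t=\rho_z^{t-1}x_0$, which is uniformly small. On $\mathcal I_a$, the zero-sum property (\ref{eq:zero}) yields
\[
hG_{a,T}x_0=G_{a,T}(p_a+hx_0)+G_{b,T}p_b=O_p(\sqrt h),
\]
so we may take $\omega_t=h^{-1/2}\rho_z^{t-1}$. This proves the claim.

For such $\omega_t$ we have $T^{-1/2}\sum\omega_tu_t\to0$ in $L^2$ and $T^{-1}\sum\|\omega_t\|^2(1+u_t^2)\to0$ in $L^1$. Also $T^{-1}\sum\|x_{t-1}-x_{t-1}^\circ\|^2\pto0$. By the Cauchy--Schwarz inequality, we may replace $\psi_t$ by $G_{k,T}x_{t-1}^\circ$ and $x_{t-1}$ by $x_{t-1}^\circ$ in $A_T$, $V_T$ and $N_T$, at a cost of $o_p(1)$. The ergodic theorem and (\ref{eq:four}) give the asserted limit, with $A=\sum_k\lambda_kG_k\Gamma=\Gamma$. Finally, (\ref{eq:psi}), (\ref{eq:max}) and $\sum\|\omega_t\|^2=o_p(T)$ give $\max_t\|\psi_t\|=o_p(\sqrt T)$.
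\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The claimed limits do not depend on the subsequence, so we may work along one supplied by Proposition \ref{prop:main}.

(i) Let $\xi_t=(1,x_{t-1}^\top/\sqrt T)^\top$ under SD and $\xi_t=(1,x_{t-1}^\top)^\top$ under WD. The martingale sum $T^{-1/2}\sum\xi_tu_t$ is bounded in $L^2$. The matrix $T^{-1}\sum\xi_t\xi_t^\top$ converges to $\operatorname{diag}(1,\Gamma)$ under WD and to $\int_0^1(1,Y^\top)^\top(1,Y^\top)\,dr$ under SD. The latter is a.s.\ nonsingular, because $Y$ has quadratic variation $\Omega_{vv}$ on $[0,1]$ and so no nontrivial combination of its coordinates is constant. The projection of $(u_t)$ on the regressors therefore has squared length $O_p(1)$.

Under $H_0$, the vector of differences $d_t=u_t-\hat u_t$ is the projection of $(u_t)$ on a subspace of the span of the regressors. Hence $\sum d_t^2=O_p(1)$ and
\[
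T^{-1}\sum\|\psi_t\|^2d_t^2\le T^{-1}\max_t\|\psi_t\|^2\sum d_t^2\pto0.
\]
By the Cauchy--Schwarz inequality, $\hat V_T:=T^{-1}\sum\psi_t\psi_t^\top\hat u_t^2=V_T+o_p(1)$. Since $\kappa\sqrt T(\hat\beta_l-\beta)=A_T^{-1}N_T$ and $\kappa^2TH_lH_l^\top=\gamma_TA_T^{-1}\hat V_TA_T^{-\top}$,
\[
n_T\Rightarrow(RA^{-1}VA^{-\top}R^\top)^{-1/2}RA^{-1}(G_aN_a+G_bN_b).
\]
Given $(G_a,G_b,A)$, the last factor is $\N(0,V)$. The limit is thus $\N(0,I_J)$, which proves (i).

(ii) The matrix $M=(RH_lH_l^\top R^\top)^{-1/2}RH_l$ satisfies $MM^\top=I_J$, and (\ref{eq:Qm}) is exactly
\begin{equation}\label{eq:id}
Q_m=(n_T+M\eta_T)^\top(I_J+MDD^\top M^\top)^{-1}(n_T+M\eta_T).
\end{equation}
For $J=1$, likewise, $Q_m^t=(n_T+M\eta_T)/(1+\|MD\|^2)^{1/2}$. We have $\|W_z\|\le1$, and $\eta_T\pto0$ whenever $D=O_p(1)$. So it suffices to show that $D\pto0$.

The eigenvalues of the symmetric matrix $I_K-2\hat\varpi_l$ are those of $(\kappa^2/h)V_{\Psi,T}^{-1}\hat V_T$, where
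\[
V_{\Psi,T}=\frac{L\hat\Sigma_{zz}L^\top}{Th}
=\frac1{1+\rho_z}\sum_k\frac{T_k}TG_{k,T}\hat\Psi_kG_{k,T}^\top
\Rightarrow V_\Psi=\frac12\sum_k\lambda_kG_k\Psi G_k^\top.
\]
The matrix $V_\Psi$ has the same null space as $V$, so it is nonsingular and $\hat\varpi_l=O_p(1)$ for every $\Psi$. Under WD, $W_z\pto0$. Under SD with $\Psi=\Sigma_{uu}\Omega_{vv}$, we have $\kappa^2=h$ and $V_\Psi=V$, so $\hat\varpi_l\pto0$. In both cases $D\pto0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:nec}]
With $R=I_K$ we have $Q_m=(t_l+\eta_T)^\top(I_K+DD^\top)^{-1}(t_l+\eta_T)$, where $t_l=H_l^{-1}(\hat\beta_l-\beta)=(\gamma_T\hat V_T)^{-1/2}N_T$. The preceding proof gives
\[
Q_m\Rightarrow\mathcal Z^\top(I_K+\varpi^2)^{-1}\mathcal Z,\qquad
\varpi=\tfrac12\big(I_K-V_\Psi^{-1/2}VV_\Psi^{-1/2}\big),
\]
with $\mathcal Z\sim\N(0,I_K)$ independent of $\varpi$. For $K=1$ this is the stated limit. In general its mean is $\E\tr(I_K+\varpi^2)^{-1}$, which equals $K$ only if $V=V_\Psi$ a.s. By (\ref{eq:lim}), $V-V_\Psi$ is a continuous function of $(Y_a,Y_b)$ where both are nonzero, and this pair has a positive density. So $V=V_\Psi$ must then hold at $Y_b=-Y_a\ne0$. There $G_a=G_b=I_K$, and the equality reads $\Psi=\Sigma_{uu}\Omega_{vv}$.
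\end{proof}

\end{document}
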